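# When Is the Current Risk Enough to Set the Stepsize? Tight Burn-in Bounds for Gradient Descent on Separable Data

Claude

*Autonomous unpublished manuscript*

## Abstract

*Gradient descent* (GD) with stepsizes that adapt to the current risk has been reported to fit any dataset of margin $\gamma$ in $1/\gamma^2$ steps, under both the exponential and the logistic loss (Zhang et al., 2025). We ask for which losses the current risk carries enough information to do this.

We show that the reported guarantee is false for the logistic loss. With $n$ samples and stepsize scale $\eta$, the method needs $\Theta\big((\ln^2(n)/\eta+\min\{\eta,n\})/\gamma^2\big)$ steps in the worst case to find a linear separator. Its large-stepsize burn-in is therefore $\Theta(n/\gamma^2)$, and its best tuning gives $\Theta(\ln(n)/\gamma^2)$. For large $n$, the latter is *minimax optimal* among all stepsizes that are nonincreasing, doubling functions of the risk.

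Finally, we answer the question for all positive, differentiable, convex losses $\ell$ that vanish at $+\infty$. A continuous function of the risk, with a tuned scale, can give a burn-in independent of $n$ *if and only if* $-\ell'/\ell$ is bounded away from zero and infinity on the whole real line.

## 1 Introduction

When a linear classifier is trained on separable data, the gradient shrinks together with the risk $\mathcal L$. A common remedy is to let the risk determine the stepsize:

$$
w_0=0,\qquad w_{t+1}=w_t-\eta_t\nabla\mathcal L(w_t),\qquad \eta_t=h(\mathcal L(w_t)). \tag{GD}
$$

We call the function $h:(0,\infty)\to(0,\infty)$ a *rule*. Rules resembling $h(u)=\eta/u$ were studied by Nacson et al. (2019) and Ji and Telgarsky (2021).

Zhang et al. (2025) let the scale $\eta$ of such a rule be arbitrarily large. Their main theorem states that the risk falls to $\exp(-\Theta(\eta))$ after a burn-in of $1/\gamma^2$ steps, whatever the sample size. This would match the Perceptron (Novikoff, 1962).

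However, the risk does not distinguish many slight mistakes from a few severe ones. Under the exponential loss this is harmless, because the weight of a sample in the gradient equals its loss. Under the logistic loss, a sample of margin $-D\ll0$ has loss about $D$ but weight about $1$. Two iterates with equal risk can then require very different stepsizes. This suggests the following question.

> For which losses can a stepsize computed from the current risk give a burn-in independent of the sample size? When it cannot, what is the price?

### 1.1 Our results

We consider the risk

$$
\mathcal L(w)=\frac1n\sum_{i=1}^n\ell(y_ix_i^\top w) \tag{1}
$$

under the following condition.

**Assumption 1.1** (Margin). We have $\|x_i\|\le1$ and $y_i\in\{\pm1\}$, and some unit vector $w^*$ satisfies $y_ix_i^\top w^*\ge\gamma>0$ for all $i$.

We absorb the labels into the features, so that $y_i=1$. The worst-case step complexity of a rule is

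$$
N(h;n,\gamma):=\sup\ \inf\{t:\ \min_i x_i^\top w_t>0\},
$$

where the supremum is over datasets of size $n$, in any dimension, that satisfy Assumption 1.1. Each of our lower bounds exhibits one sample whose margin stays nonpositive up to the stated time. The bounds therefore also apply to averaged iterates, and to the task of reaching risk below $\ell(0)/n$.

**The burn-in for the logistic loss.** The rule of Zhang et al. (2025) is

$$
h_\eta(u):=\eta\,(-\ell^{-1})'(u),\qquad\text{which equals }\frac{\eta}{1-e^{-u}}\text{ for }\ell(z)=\ln(1+e^{-z}). \tag{2}
$$

We give a counterexample to their theorem for the logistic loss, and we determine $N(h_\eta;n,\gamma)$ up to absolute constants for every $\eta>0$ (Theorem 2.1). The best scale is $\eta\asymp\ln n$. Larger scales slow GD down.

**A minimax bound over rules.** Changing the rule does not recover the $1/\gamma^2$ guarantee. Among nonincreasing rules that satisfy a doubling condition, the optimal complexity for the logistic loss is $\Theta(\ln(n)/\gamma^2)$ for large $n$, even when the rule is designed with knowledge of $n$ and $\gamma$ (Theorem 3.2).

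**A characterization of losses.** Let $\kappa$ be the ratio between the supremum and the infimum of $-\ell'/\ell$. If $\kappa<\infty$, then $\kappa/\gamma^2$ steps suffice. If $\kappa=\infty$, no continuous rule has a burn-in independent of $n$, however its scale is tuned (Theorem 4.2).

### 1.2 Related works

**Large constant stepsizes.** Wu et al. (2024) showed that a large constant stepsize accelerates logistic regression. Tyurin (2025) identified the infinite-stepsize limit with a batch Perceptron and proved an $\Omega(n)$ lower bound for it. Crawshaw and Liu (2026) obtained an $\Omega(n/\gamma)$ lower bound in the plane. Musat and Boumal (2026) proved that $O(n/\gamma^2)$ steps reach any accuracy once the stepsize exceeds a threshold depending on the data and the accuracy. Gong and Li (2026) and Wen et al. (2026) bounded the length of the oscillatory phase. These works keep the stepsize constant, whereas our lower bounds must allow it to react to the dataset.

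**Adaptive and increasing stepsizes.** Axiotis and Sviridenko (2023) analyzed stepsizes inversely proportional to the logistic risk, and Kale et al. (2026) analyzed an increasing schedule. Tyurin (2025) normalized the gradient by the average of $|\ell'|$ and obtained the Perceptron rate. That normalization is not a function of the risk. We are not aware of an earlier correction to the theorem of Zhang et al. (2025), or of a sample-size-dependent separation between these two kinds of normalization.

**Techniques.** Our upper bounds use the argument of Novikoff (1962), variants of which appear in several of the works above. Using a rare sample to slow GD is an idea found in Shamir (2021) and Tyurin (2025), and Example 1 follows Tyurin's construction. Pairs of nearly opposite samples, which we use in Appendix A, are a standard source of oscillation (Wu et al., 2024). Our main new ingredients are the rule-dependent constructions in Appendices B and C.

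## 2 Logistic Regression

In Sections 2 and 3, $\ell$ is the logistic loss unless stated otherwise.

### 2.1 The burn-in of GD with adaptive stepsizes

Theorem 2.1 of Zhang et al. (2025) asserts that, under rule (2), the average $\bar w_t$ of $w_0,\dots,w_t$ satisfies $\mathcal L(\bar w_t)\le\exp(-\gamma^2\eta/4)$ for $t\ge1/\gamma^2$. The following example contradicts it.

**Example 1.** Take $19$ copies of $(1,0)$ and one copy of $x_*=(-1/2,\sqrt3/2)$, so that $\gamma=1/2$. Let $\eta=100$. Then $w_1$ is $\eta$ times the sample mean, and $x_*^\top w_1=-42.5$.

While $x_*^\top w_t\le-20$, the risk is at least $1$ and $\eta_t<160$. The other samples only decrease the margin of $x_*$, so this margin rises by at most $160/20=8$ per step. Its values at $t=1,2,3,4$ are thus at most $-42.5,\,-34.5,\,-26.5,\,-18.5$. Hence $\mathcal L(\bar w_4)>1.2$, while the asserted bound is $e^{-6.25}$.

**The gap in the earlier proof.** Lemma A.3 of Zhang et al. (2025) claims that $-\ell^{-1}\big(\frac1n\sum_i\ell(z_i)\big)$ is convex. The result it quotes from Ji and Telgarsky (2021) concerns the sum, without the factor $1/n$. For the exponential loss this factor only adds a constant, and the proof is valid.

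For the logistic loss and $n\ge2$, let $z_2,\dots,z_n\to\infty$. The limit $-\ell^{-1}(\ell(z_1)/n)$ has slope tending to $-1/n$ at $-\infty$ and to $-1$ at $+\infty$. It is therefore not convex.

The correct complexity is as follows.

**Theorem 2.1** (Tight complexity at every scale). *Let $0<\gamma\le1/10$ and $n\ge20/\gamma^2$. For every $\eta>0$,*

$$
N(h_\eta;n,\gamma)=\Theta\left(\frac1{\gamma^2}\Big(\frac{\ln^2n}{\eta}+\min\{\eta,n\}\Big)\right),
$$

*with absolute implied constants. The lower bound holds in $\mathbb R^4$. Moreover, under Assumption 1.1, for every $T\ge1$,*

$$
\min_{t<T}\mathcal L(w_t)\le\exp\left(-\frac\eta2\Big(\frac{\gamma^2T}{n}-1\Big)\right).
$$

Each step of this method has length at most $\eta$, so reaching arbitrarily small risk in a fixed number of steps requires $\eta\to\infty$. The theorem shows that this is possible, but that the burn-in is then $\Theta(n/\gamma^2)$.

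### 2.2 Comparisons with prior results

**Table 1.** Steps needed to find a separator under the logistic loss.

| stepsize | step complexity | source |
|---|---|---|
| sufficiently large constant | $O(n/\gamma^2)$ | Musat and Boumal (2026) |
| rule (2), $\eta\asymp1$ | $\Theta(\ln^2(n)/\gamma^2)$ | **Theorem 2.1** |
| rule (2), $\eta\asymp\ln n$ | $\Theta(\ln(n)/\gamma^2)$ | **Theorem 2.1** |
| rule (2), $\eta\ge n$ | $\Theta(n/\gamma^2)$ | **Theorem 2.1** |
| best regular rule, large $n$ | $\Theta(\ln(n)/\gamma^2)$ | **Theorem 3.2** |
| large, normalized by the average of $-\ell'$ | $O(1/\gamma^2)$ | Tyurin (2025) |

The first and fourth rows agree for a simple reason. When $\eta$ is very large, a typical mistake makes the risk large. Since $h_\eta(u)\to\eta$ as $u\to\infty$, the rule then acts as a constant stepsize during the burn-in.

### 2.3 Proof of Theorem 2.1

Define the total weight of step $t$ by

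$$
\sigma_t:=\eta_t\,G(w_t),\qquad G(w):=\frac1n\sum_i|\ell'(x_i^\top w)|.
$$

**Lemma 2.2** (A Perceptron inequality). *Let $\ell$ be any differentiable, convex, decreasing loss, and let the stepsizes be positive. Suppose Assumption 1.1 holds and $\sigma_-\le\sigma_t\le\sigma_+$ for $t<T$. Put $S=\sum_{t<T}\sigma_t$. Then for every $M\in\mathbb R$,*

$$
2\sum_{t<T}\eta_t\big(\mathcal L(w_t)-\ell(M)\big)\le(2M+\sigma_+)S-\gamma^2S^2. \tag{3}
$$

*In particular,*

$$
\min_{t<T}\mathcal L(w_t)\le\ell\big((\gamma^2T\sigma_--\sigma_+)/2\big). \tag{4}
$$

*Proof.* Convexity gives $|\ell'(z)|z\le|\ell'(z)|M+\ell(M)-\ell(z)$. Since $\|w_{t+1}-w_t\|\le\sigma_t$, we get

$$
\|w_{t+1}\|^2-\|w_t\|^2\le2M\sigma_t-2\eta_t\big(\mathcal L(w_t)-\ell(M)\big)+\sigma_t^2.
$$

Summing and using $\|w_T\|\ge\langle w_T,w^*\rangle\ge\gamma S$ proves (3). For (4), take $M=(\gamma^2S-\sigma_+)/2$. ∎

**Upper bounds.** The logistic loss satisfies $|\ell'|=1-e^{-\ell}$. Jensen's inequality gives $G\le1-e^{-\mathcal L}$, and the sample of largest loss gives $G\ge(1-e^{-\mathcal L})/n$. Thus $\eta/n\le\sigma_t\le\eta$. The last claim of the theorem now follows from (4) and $\ell(z)\le e^{-z}$.

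Suppose that none of $w_0,\dots,w_{T-1}$ is a separator, and let $M=\ln(3n)$. Then $\mathcal L(w_t)\ge\ln(2)/n\ge2\ell(M)$ for $t<T$. Since $uh_\eta(u)\ge\eta$, the left side of (3) is at least $\eta T$.

Maximizing the right side over $S$ gives the first bound below. The right side is also positive, so $\eta T/n\le S\le(2M+\eta)/\gamma^2$, which gives the second:

$$
T\le\frac{(2M+\eta)^2}{4\eta\gamma^2},\qquad T\le\frac{n(2M+\eta)}{\eta\gamma^2}. \tag{5}
$$

We use the first for $\eta\le n$ and the second for $\eta>n$.

**Hard datasets.** Let $k=\lfloor1/(2\gamma^2)\rfloor\ge50$. A fraction $m$ of the samples equal an *outlier* $x_*$, and the others are *inliers*:

$$
x_*=k^{-1/2}(-1,\,2,\,\mathbf 0),\qquad x_i=(k^{-1/2},\,0,\,v_i),\quad\|v_i\|^2\le1-1/k. \tag{6}
$$

Assumption 1.1 holds with $w^*=(1,1,\mathbf 0)/\sqrt2$. Define

$$
g_t=\frac1n\sum_{\text{inliers }i}|\ell'(x_i^\top w_t)|,\qquad A_t=\sum_{s<t}\eta_sg_s,\qquad B_t=m\sum_{s<t}\eta_s|\ell'(x_*^\top w_s)|.
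$$

The first two coordinates of $w_t$ are $(A_t-B_t)/\sqrt k$ and $2B_t/\sqrt k$. Therefore

$$
x_*^\top w_t=(5B_t-A_t)/k. \tag{7}
$$

Once the inliers have pushed the outlier far to the wrong side, its loss keeps the risk high. This caps the stepsize and delays the correction of the outlier.

**Lemma 2.3** (Trapping the outlier). *Let $h$ be nonincreasing, $T\ge0$ an integer, and $a>0$. Suppose that*

1. *$g_t\ge20m$ whenever $t<T$ and $A_t<a$;*
2. *$20\,Tm\,h(ma/(2k))\le a$.*

*Then $x_*^\top w_t\le0$ for all $t\le T$. If all $v_i=0$, condition 1 holds whenever $a\le k\ln(1/(80m))$.*

*Proof.* Let $\tau$ be the first time with $A_\tau\ge a$, or $T$ if that is earlier. Condition 1 and $|\ell'|\le1$ give $B_t\le A_t/20$ for $t\le\tau$.

We show by induction that $B_t\le A_t/10$ up to time $T$. Suppose this holds for $\tau\le s\le t<T$. By (7), $x_*^\top w_s\le-a/(2k)$ at these times, so $\mathcal L(w_s)\ge ma/(2k)$. Monotonicity and condition 2 give $m\eta_s\le a/(20T)$. Hence

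$$
B_{t+1}\le A_\tau/20+a/20\le A_{t+1}/10.
$$

The first claim follows from (7).

If all $v_i=0$, the inliers have margin at most $A_t/k$. For $A_t<a\le k\ln(1/(80m))$, this gives $g_t\ge\frac{1-m}{2}e^{-A_t/k}\ge20m$. ∎

**Lower bounds.** Take $m=1/n$. Since $h_\eta(u)\le\eta(1+1/u)$, any $a$ for which condition 1 holds for every $T$ gives

$$
N(h_\eta;n,\gamma)\ge\frac{a}{20\eta\,(1/n+2k/a)}. \tag{8}
$$

With $v_i=0$ and $a=k\ln(n/80)$, the right side is at least $k\ln^2(n/80)/(60\eta)$. This proves the lower bound for $\eta\le800\ln n$, where $\min\{\eta,n\}=O(\ln^2(n)/\eta)$.

For $\eta>800\ln n$, Lemma A.1 provides a second dataset, on which condition 1 holds with $a=k\eta/160$. Then (8) gives

$$
N(h_\eta;n,\gamma)\ge\frac{k}{3200\,(1/n+320/\eta)}=\Omega\big(k\min\{n,\eta\}\big).
$$

Taking the larger of the two bounds completes the proof. ∎

## 3 A Minimax Lower Bound for Risk-Adaptive Stepsizes

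Theorem 2.1 leaves open whether a better rule could remove the factor $\ln n$. We consider the following class.

**Definition 3.1** (Regular rules). For an integer $p\ge1$, let $\mathcal H_p$ be the set of nonincreasing functions $h:(0,\infty)\to(0,\infty)$ such that $h(u/2)\le2^ph(u)$ for all $u>0$.

This class contains rule (2), all constants, and the powers $\eta u^{-\alpha}$ with $0\le\alpha\le p$. It is closed under sums, minima and maxima. Its members need not be continuous, and their magnitude is unrestricted.

**Theorem 3.2** (The optimal regular rule). *There are an absolute constant $c>0$ and constants $C_p$, depending only on $p$, such that for $0<\gamma\le1/10$ and $\ln n\ge C_p/\gamma^3$,*

$$
\frac{c\ln n}{\gamma^2}\ \le\ \inf_{h\in\mathcal H_p}N(h;n,\gamma)\ \le\ \frac{2\ln(3n)}{\gamma^2}.
$$

The upper bound is (5) with $\eta=2\ln(3n)$. The lower bound is proved in Appendix B.

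To see the idea, write $H(u)=uh(u)$. If $H\le\ln n$ at a suitable low risk level, identical inliers already trap the outlier for $\Omega(\ln(n)/\gamma^2)$ steps. Otherwise, we use orthogonal groups of geometrically decreasing size to provoke long steps. These steps push the outlier so far that the larger stepsizes gain nothing.

**Minimax optimality.** Zhang et al. (2025) assess optimality with $n$ unrestricted, and their $\Omega(1/\gamma^2)$ lower bound also uses exponentially many samples. In that regime, regular rules for the logistic loss are worse than the Perceptron by a factor of order $\ln n$.

**Reaching a small risk.** With $n$ unrestricted, the optimal regular rule needs $\Theta(\ln(1/\varepsilon)/\gamma^2)$ steps to reach risk $\varepsilon$, for all $\varepsilon$ small enough in terms of $p$ and $\gamma$. For the lower bound, apply Theorem 3.2 with $n=\lfloor1/(2\varepsilon)\rfloor$. For the upper bound, repeat the derivation of (5) with $M=\ln(2/\varepsilon)$ and $\eta=2M$.

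## 4 Extension to General Loss Functions

**Assumption 4.1** (Loss). The function $\ell:\mathbb R\to(0,\infty)$ is convex and continuously differentiable, and $\ell(z)\to0$ as $z\to+\infty$.

It follows that $\ell'<0$, that $\ell'(z)\to0$ as $z\to+\infty$, and that $\ell(z)\to\infty$ as $z\to-\infty$. Define

$$
r(z)=-\frac{\ell'(z)}{\ell(z)},\qquad r_-=\inf_z r(z),\qquad \kappa=\sup_{z,z'}\frac{r(z)}{r(z')}\in[1,\infty].
$$

**Theorem 4.2** (When the risk is enough). *Suppose Assumption 4.1 holds.*

*(a) If $\kappa<\infty$, then under Assumption 1.1 the rule $h(u)=\eta/u$ satisfies*

$$
\min_{t<T}\mathcal L(w_t)\le\ell\Big(\frac{\eta r_-}{2}(\gamma^2T-\kappa)\Big).
$$

*In particular, for every $n$ and all sufficiently large $\eta$, it finds a separator within $\kappa/\gamma^2$ steps.*

*(b) If $\kappa=\infty$, then every continuous rule $h$, monotone or not, satisfies*

$$
\lim_{n\to\infty}\ \inf_{\eta>0}N(\eta h;n,1/10)=\infty.
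$$

Part (a) follows from (4), because $\eta r_-\le\sigma_t\le\eta\kappa r_-$. In the same way, rule (2) has $\eta/\kappa\le\sigma_t\le\eta\kappa$ and hence a burn-in of at most $\kappa^2/\gamma^2$. Part (b) is proved in Appendix C.

**Example 2.** Finite positive combinations of decreasing exponentials have $\kappa<\infty$. Every Lipschitz loss has $\kappa=\infty$, because $r(z)\to0$ as $z\to-\infty$. This includes the logistic, polynomial and semi-circle losses considered by Zhang et al. (2025).

The condition involves both tails of the loss. In contrast, the limiting direction of small-stepsize GD is the same for the exponential and logistic losses (Soudry et al., 2018).

The obstruction comes from using the risk to set the stepsize. With the normalization $\eta_t=\eta/G(w_t)$ of Tyurin (2025), we have $\sigma_t=\eta$, and (4) gives a burn-in of $1/\gamma^2$ for every loss in Assumption 4.1.

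## 5 Conclusion

A continuous function of the current risk, with a tuned scale, can give a burn-in independent of the sample size exactly when the loss is comparable to the magnitude of its derivative. The logistic loss fails this condition. Its large-stepsize burn-in under rule (2) is $\Theta(n/\gamma^2)$, and the best regular rule needs $\Theta(\ln(n)/\gamma^2)$ steps for large $n$.

Our lower bounds do not cover stepsizes that also depend on time or on earlier risks. We also leave open whether Theorem 3.2 holds for arbitrary rules, or for $n$ polynomial in $1/\gamma$.

## Appendix A. The Remaining Part of the Proof of Theorem 2.1

**Lemma A.1.** *Let $\gamma\le1/10$, $n\ge20/\gamma^2$ and $\eta\ge800\ln n$. There is a dataset (6) in $\mathbb R^4$, with $m=1/n$, on which rule (2) satisfies $g_t\ge1/10\ge20m$ whenever $A_t<k\eta/160$.*

*Proof.* Note that $n\ge40k\ge2000$. Let $\mu=\lfloor n/4\rfloor/n\in[1/5,1/4]$ and $\mu_0=1-2\mu-1/n\ge0.49$. Use three groups of inliers:

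- a fraction $\mu$ with $v=(1/2,0)$;
- a fraction $\mu$ with $v=(-1/2,0)$;
- a fraction $\mu_0$ with $v=(\mu/(4\mu_0),1/2)$, where $\mu/(4\mu_0)<1/7$.

Let $\xi_t$ be the third coordinate of $w_t$. Since $w_1$ is $\eta$ times the sample mean, $\xi_1=\eta\mu/4$. The fourth coordinate is nondecreasing, so it is at least $0.245\eta$ for $t\ge1$. Also $g_0\ge1/10$.

We use induction. Suppose that $t\ge1$, that $A_t<k\eta/160$, that $g_s\ge1/10$ for $s<t$, and that

$$
\big||\xi_t|-\eta\mu/4\big|\le(t-1)\eta/n. \tag{9}
$$

Since $\eta_s\ge\eta$, we have $t\eta/10\le A_t$, and so $t<k$. Then (9) gives $\eta/40\le|\xi_t|\le\eta/10$. Moreover, $B_t\le A_t/20$, so the first coordinate contributes between $0$ and $\eta/160$ to each inlier margin.

Of the first two groups, the one opposed to $\xi_t$ therefore has margin at most $-\eta/160$, and the other has margin at least $\eta/80$. The third group has margin at least $0.1225\eta-\eta/70\ge\eta/10$. It follows that

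$$
g_t\ge\mu/2\ge1/10,\qquad\mathcal L(w_t)\ge\eta/800\ge\ln n,\qquad\eta\le\eta_t\le\eta(1+2/n).
$$

The weight $|\ell'|$ is at least $1-1/n$ on the misclassified group and at most $1/n$ on the other two. Consequently,

$$
\Big|\xi_{t+1}-\xi_t+\operatorname{sign}(\xi_t)\frac{\eta\mu}2\Big|\le\frac{\eta\mu}{n}+\frac{\eta\mu}{2n}\le\frac\eta n.
$$

This proves (9) at time $t+1$. ∎

## Appendix B. Proof of Theorem 3.2

Fix $h\in\mathcal H_p$. Write $H(u)=uh(u)$, $\Lambda=\ln n$ and $\theta=n^{-1/2}$. With $k$ as in (6), define the integers

$$
T=\Big\lfloor\frac{k\Lambda}{12000}\Big\rfloor,\quad Q=80\cdot16^pT,\quad R=8kQT,\quad\bar H=20kTR(2R)^p,\quad q=4kT\bar H.
$$

Since $k\le\Lambda^{2/3}$, we have $\ln q=O_p(\ln\Lambda)$. A sufficiently large $C_p$ therefore ensures that

$$
12000\le\Lambda\le\bar H\le q^{k\log_2\bar H}\le n^{1/8}. \tag{10}
$$

We construct a dataset (6) with $x_*^\top w_t\le0$ for all $t\le T$, which proves the theorem. Below, a fraction chosen from an interval $[b,2b]$ is always a multiple of $1/n$. In each case (10) gives $b\ge1/n$, so such a choice exists.

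### B.1 Orthogonal groups

Consider inliers in groups $j=0,\dots,k-1$, with fractions $\mu_j\ge0$ and $v=e_j-\mathbf 1/k\in\mathbb R^k$. The $k$ resulting feature vectors are orthonormal. Call a nonempty group $j$ *dormant* at time $t\le T$ if $\eta_s\le1/(T\mu_j)$ for all $s<t$.

**Lemma B.1.** *If a group with $\mu_j\ge80m$ is dormant at time $t$, then*

$$
g_t\ge\mu_j/4\ge20m,\qquad g_t\le\mathcal L(w_t)\le3g_t+mA_t/k.
$$

*Proof.* The margin of any group $i$ lies between $-B_t/k$ and $\mu_i\sum_{s<t}\eta_s$. Dormancy gives $\sum_{s<t}\eta_s\le1/\mu_j$, and hence $B_t\le1$. So group $j$ has margin at most $1$, which yields $g_t\ge\mu_j/(1+e)\ge\mu_j/4$.

All inlier margins are at least $-1$, and on that range $|\ell'|\le\ell\le2|\ell'|$. By (7), the outlier contributes at most $m(1+A_t/k)$ to the risk. Finally, $m\le g_t$. ∎

### B.2 Three cases

Suppose first that $H(\theta)\le\bar H$, and start from $\lambda=\theta$. As long as $H(\lambda)>\Lambda$ and some $u\in[\lambda,q^k\lambda]$ has $H(u)<H(\lambda)/2$, replace $\lambda$ by $u$. There are at most $\log_2\bar H$ replacements. By (10), the process ends at some $\lambda\in[n^{-1/2},n^{-3/8}]$ that satisfies Case 1 or Case 2.

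**Case 1: $H(\lambda)\le\Lambda$.** Take all $v_i=0$, and let

$$
m\in[10\lambda/\Lambda,\,20\lambda/\Lambda],\qquad a=k\Lambda/5.
$$

Since $80m\le n^{-3/8}$, condition 1 of Lemma 2.3 holds. Also $ma/(2k)\ge\lambda$, so

$$
20\,Tm\,h(ma/(2k))\le20\,Tm\,h(\lambda)\le400T\le a.
$$

This is condition 2.

**Case 2: $H_0:=H(\lambda)\in(\Lambda,\bar H]$, and $H\ge H_0/2$ on $[\lambda,q^k\lambda]$.** Use orthogonal groups. Choose fractions $\lambda'\in[\lambda,2\lambda]$ and $m\in[24\lambda/H_0,\,48\lambda/H_0]$, and set

$$
\mu_j=\lambda'q^{k-j}\quad(1\le j\le k-1),\qquad a=kH_0/12.
$$

The fractions $m,\mu_1,\dots,\mu_{k-1}$ sum to at most $q^k\lambda<1$, and group $0$ takes the remaining samples. Each $\mu_j$ with $j\ge1$ is at least $q\lambda\ge80m$. Condition 2 holds because $ma/(2k)\ge\lambda$ and $20\,Tm\,h(\lambda)\le960T\le a$.

For condition 1, let $t<T$ and $A_t<a$. By Lemma B.1, it suffices to show that group $k-1$ is dormant at time $t$. Suppose it is not. Then for each $1\le j\le k-1$ there is a first time $s_j<t$ with $\eta_{s_j}>1/(T\mu_j)$.

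Group $j$ is dormant at time $s_j$, so $\eta_{s_j}\mu_j/4\le A_t<k\bar H$. For $j\le k-2$, this gives

$$
\eta_{s_j}<\frac{q}{T\mu_j}=\frac1{T\mu_{j+1}}.
$$

Hence $s_1<s_2<\dots<s_{k-1}$.

Now fix $s=s_j$. Lemma B.1 gives $g_s\ge q\lambda/4\ge4\lambda\ge mA_s/k$, and therefore $\lambda\le\mathcal L(w_s)\le4g_s$. If $\mathcal L(w_s)\le q^k\lambda$, then $\eta_s\mathcal L(w_s)\ge H_0/2$ by the case hypothesis. Otherwise,

$$
\eta_s\mathcal L(w_s)\ge\frac{q^k\lambda}{T\mu_1}\ge\frac q{2T}\ge\frac{H_0}2.
$$

In both situations $\eta_sg_s\ge H_0/8$. Summing over the $k-1$ distinct times gives $A_t\ge(k-1)H_0/8\ge a$, a contradiction.

**Case 3: $H(\theta)>\bar H$.** Use orthogonal groups with

$$
m\in[k\theta/\bar H,\,2k\theta/\bar H],\qquad\mu_1=Qm\le\theta,
$$

and put all remaining samples in group $0$. If group $1$ is dormant at time $T$, then $B_t\le A_t/20$ for all $t\le T$, and (7) finishes the proof.

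Otherwise, let $s<T$ be the first time with $\eta_s>1/(T\mu_1)$. Set $a=A_{s+1}$ and $\lambda=ma/(2k)$. Condition 1 holds, because $A_t<a$ implies $t\le s$. Lemma B.1 and $a\ge\eta_sg_s$ give

$$
a\ge\frac{Qm\eta_s}4,\qquad\mathcal L(w_s)\le\frac{3a}{\eta_s}+\frac{ma}k=\lambda\Big(2+\frac{6k}{m\eta_s}\Big).
$$

By Definition 3.1, if $\mathcal L(w_s)\le D\lambda$ with $D\ge1$, then $h(\lambda)\le(2D)^p\eta_s$.

If $m\eta_s\ge k$, we may take $D=8$, and

$$
20\,Tm\,h(\lambda)\le20\cdot16^p\,Tm\eta_s=Qm\eta_s/4\le a.
$$

If $m\eta_s<k$, then $\eta_s<h(\theta)$, because $mh(\theta)>k$. Hence $\mathcal L(w_s)>\theta$. Since $m\eta_s>1/(QT)$, we may take $D=R$. Thus $\lambda\ge\theta/R$, and

$$
20\,Tm\,h(\lambda)\le20\,Tk(2R)^p=\frac{\bar H}R\le\frac{2k\theta}{Rm}\le\frac{2k\lambda}m=a.
$$

So condition 2 holds in both situations, and Lemma 2.3 completes the proof. ∎

## Appendix C. Proof of Theorem 4.2(b)

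Fix $T\ge2$. We show that $N(\eta h;n,1/10)>T$ for all sufficiently large $n$ and all $\eta>0$. Rescale $h$ so that $h(\ell(0))\,|\ell'(0)|=1$. Then $w_1$ is $\eta$ times the sample mean.

For large $\eta$, we build a dataset on which step $t$ is driven by group $t$ alone and the step lengths double. Each step is then comparable to all the earlier doubling steps together, which lets the process last $T$ steps at a constant margin.

### C.1 Choosing the step lengths

Let $\nu=2^{-T}/(100T)$ and define

$$
\rho(\mu,\zeta)=\mu\,|\ell'(\zeta)|\,h(\mu\ell(\zeta)).
$$

This is the value of $\sigma_t/\eta$ when a fraction $\mu$ of the samples has margin $\zeta$ and all other margins are infinite.

**Lemma C.1.** *There are pairs $(\mu_j,\zeta_j)\in(0,\nu]\times\mathbb R$, for $1\le j\le T$, such that $\rho_j:=\rho(\mu_j,\zeta_j)$ satisfies $\rho_j=2^{j-1}\rho_1$ and $\mu_1\rho_1\le\nu$.*

*Proof.* By continuity, the image $I$ of $(0,\nu]\times\mathbb R$ under $\rho$ is an interval. Given any $\zeta,\zeta'$, choose $\mu,\mu'\le\nu$ with $\mu\ell(\zeta)=\mu'\ell(\zeta')$. Then

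$$
\rho(\mu,\zeta)/\rho(\mu',\zeta')=r(\zeta)/r(\zeta').
$$

Since $\kappa=\infty$, either $\inf I=0$ or $\sup I=\infty$. In the first case, take $\rho_1\le1$ sufficiently small.

In the second case, note that $(1/\ell)'=|\ell'|/\ell^2$ is integrable on $(-\infty,0]$. So there is $\zeta_1$ such that $\mu_1:=1/\ell(\zeta_1)\le\nu$ and

$$
\mu_1\rho_1=h(1)\,|\ell'(\zeta_1)|/\ell(\zeta_1)^2\le\nu.
$$

The remaining pairs exist because $[\rho_1,\infty)\subseteq I$. ∎

### C.2 A limiting trajectory

Put $\rho_0=1$ and $\chi=(\min\{1,\rho_1\},0,1,\dots,1)$, indexed by $0,\dots,T$. Define a symmetric matrix $K$ by

$$
K_{jj}=1,\qquad K_{ij}=\frac{\chi_i\chi_j}{10}\quad(|i-j|\ge2),\qquad K_{j-1,j}=-\frac1{\rho_{j-1}}\sum_{i\le j-2}\rho_iK_{ij}.
$$

Then $K_{01}=0$. Since $\chi_0\le\rho_1$, $\chi_1=0$, and $\rho_1,\dots,\rho_T$ double, every $K_{j-1,j}$ lies in $[-1/10,0]$.

For $\vartheta\in[-\delta,\delta]^T$ with $0<\delta\le0.025$, let $K(\vartheta)$ be obtained by adding $\vartheta_j$ to the entries $(j-1,j)$ and $(j,j-1)$. The matrix $K(\vartheta)-\chi\chi^\top/10$ is tridiagonal. Its diagonal entries are at least $0.9$, and its off-diagonal entries have magnitude at most $0.225$. Hence

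$$
K(\vartheta)\succeq\chi\chi^\top/10+0.45\,I. \tag{11}
$$

Let $b_0,\dots,b_T$ be the columns of $(K(\vartheta)/2)^{1/2}$. They are continuous in $\vartheta$ and have norm $1/\sqrt2$. By (11), a convex combination of them with total weight $P$ on the indices $j\ge2$ has squared norm at least

$$
\tfrac12\big(0.1P^2+0.225(1-P)^2\big)>0.18^2.
$$

Therefore some unit vector $\omega$, depending on $\vartheta$, satisfies $b_j^\top\omega\ge0.18$ for all $j$.

Set $\mu_0=1-\sum_{j\ge1}\mu_j$, and define

$$
\hat x_0=\frac1{\mu_0}\Big(b_0-\sum_{j\ge1}\mu_jb_j\Big),\qquad\hat x_j=b_j\quad(j\ge1),\qquad\hat u_t=\sum_{i<t}\rho_ib_i.
$$

**Lemma C.2.** *For sufficiently small $\delta$, the following holds for all $\vartheta\in[-\delta,\delta]^T$ and $1\le t\le T$:*

$$
\hat x_t^\top\hat u_t=\rho_{t-1}\vartheta_t/2,\qquad\hat x_j^\top\hat u_t>0\quad(0\le j\le T,\ j\ne t).
$$

*Proof.* The equality follows from the definition of $K_{t-1,t}$. By continuity, it suffices to prove the inequalities at $\vartheta=0$.

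For $j\ge1$, we have $2\hat x_j^\top\hat u_t=\sum_{i<t}\rho_iK_{ij}$. If $t<j$, all terms are nonnegative and the term $i=0$ is positive. If $t>j$, the terms with $i<j$ cancel, and the rest sum to at least $\rho_j-\rho_{j+1}/10>0$.

For $j=0$, we have

$$
2\mu_0\hat x_0^\top\hat u_t=\sum_{i<t}\rho_i\Big(K_{i0}-\sum_{l\ge1}\mu_lK_{il}\Big).
$$

The term $i=0$ is at least $1-T\nu$. The term $i=1$ is at least $-\mu_1\rho_1\ge-\nu$, because $K_{10}=0$ and $K_{1l}\le0$ for $l\ge2$. Each term with $i\ge2$ is at least $\rho_i(\chi_0/10-T\nu)$. These last terms are nonnegative if $\rho_1\ge1$, and otherwise they sum to at least $-2^TT\nu=-0.01$. The total is positive. ∎

We fix such a $\delta$. By compactness, the positive inner products in Lemma C.2 are bounded away from zero on the cube $[-\delta,\delta]^T$.

### C.3 An exact trajectory for large $n$ and $\eta$

Let $\mu_j^n=\lfloor n\mu_j\rfloor/n$ for $j\ge1$, and let $\mu_0^n=1-1/n-\sum_{j\ge1}\mu_j^n$. Form a preliminary dataset with one sample at the origin and a fraction $\mu_j^n$ at $x_j$, where

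$$
x_0=\frac1{\mu_0^n}\Big(b_0-\sum_{j\ge1}\mu_j^nb_j\Big),\qquad x_j=b_j\quad(j\ge1).
$$

Its mean is $b_0$, so $w_1=\eta b_0$. Consider the auxiliary recursion $u_1=b_0$,

$$
u_{t+1}=u_t+h\Big(\frac{\ell(0)}n+\sum_{j=0}^T\mu_j^n\ell(z_{jt})\Big)\sum_{j=0}^T\mu_j^n|\ell'(z_{jt})|\,x_j,
\qquad
z_{jt}=\begin{cases}\zeta_t&j=t,\\ \eta\,x_j^\top u_t&j\ne t,\end{cases}
$$

for $1\le t\le T$. This is the GD recursion for $w_t/\eta$, except that the margin of group $t$ at time $t$ is replaced by $\zeta_t$. Each $u_t$ is continuous in $\vartheta$.

We claim that, as $\min\{n,\eta\}\to\infty$,

$$
u_t\to\hat u_t\quad\text{and}\quad z_{jt}\to+\infty\ \ (j\ne t),\qquad\text{uniformly in }\vartheta,\text{ for }1\le t\le T. \tag{12}
$$

Indeed, $u_1=\hat u_1$. If the first limit holds at time $t$, Lemma C.2 gives the second. Since $\ell$ and $\ell'$ vanish at $+\infty$ and $h$ is continuous, $u_{t+1}-u_t$ then tends uniformly to $\rho_tb_t$. This proves (12) by induction.

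Define the continuous map $\Phi$ on the cube by

$$
\Phi_t(\vartheta)=\vartheta_t-\frac2{\rho_{t-1}}\Big(x_t^\top u_t-\frac{\zeta_t}\eta\Big),\qquad1\le t\le T.
$$

By (12) and Lemma C.2, $\Phi\to0$ uniformly. So for large $n$ and $\eta$ it maps the cube into itself, and Brouwer's theorem gives a fixed point. At that point, $\eta\,x_t^\top u_t=\zeta_t$ for every $t$. The replacements then change nothing, and $w_t=\eta u_t$ is the true GD trajectory for $1\le t\le T$.

### C.4 Making the dataset separable

Append one coordinate to the data. Give it the value $1$ on the sample at the origin and the value $-\beta_j$ on group $j$. With $z_{j0}=0$, choose $\beta$ to solve

$$
\sum_{j=0}^T\mu_j^n|\ell'(z_{jt})|\,\beta_j=\frac{|\ell'(0)|}n,\qquad0\le t\le T. \tag{13}
$$

By (12), the coefficient matrix converges to a fixed triangular matrix with positive diagonal. Hence, for large $n$ and $\eta$, the system has a solution with $\max_j|\beta_j|\le0.05$.

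Equation (13) says that the gradient vanishes in the new coordinate at each of these iterates. By induction, that coordinate of $w_t$ stays zero and the trajectory is unchanged. The sample $(\mathbf 0,1)$ therefore has margin zero for all $t\le T$.

It remains to check Assumption 1.1. For $n\ge400$ we have $1-\mu_0^n\le0.005$, so $\|x_0-b_0\|\le0.01$. All samples thus have norm at most $1$. The unit vector $(0.8\,\omega,\,0.6)$ gives every sample margin at least $0.8\cdot0.17-0.6\cdot0.05>0.1$.

We conclude that there is $n_1$ such that $N(\eta h;n,1/10)>T$ whenever $n\ge n_1$ and $\eta\ge n_1$.

### C.5 Bounded scales

For $\eta\le n_1$, use dataset (6) with $k=50$, all $v_i=0$, and $m=1/n$. Identity (7) holds for any loss.

If $\|w_t\|\le D$, the risk lies in the compact interval $[\ell(D),\ell(-D)]$, on which $h$ is bounded, and the gradient has norm at most $|\ell'(-D)|$. By induction, $w_0,\dots,w_T$ lie in a ball whose radius is independent of $n$ and of $\eta\le n_1$.

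All weights $|\ell'(x_i^\top w_t)|$ with $t\le T$ therefore lie between two positive constants. For large $n$ this gives $B_t\le A_t/5$, and hence $x_*^\top w_t\le0$, for all $t\le T$.

Together with Section C.4, this shows that $\inf_{\eta>0}N(\eta h;n,1/10)>T$ for all sufficiently large $n$. Since $T$ was arbitrary, the theorem follows. ∎
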